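# Optimal Regret for Pair Matching with Many Communities and Weak Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

In pair matching, a learner queries pairs of nodes of a stochastic block model with $K$ communities. It may not repeat a pair, and it pays one unit for each pair that crosses two communities. Giraud, Issartel, Lehéricy and Lerasle found the optimal regret for $K=2$. They conjectured that, for general $K$ and unlimited computation, it is of order $\min\{T,(K\log K/s)^2+K\sqrt T/s\}$, where $T$ is the number of queries and $s$ is the signal strength. We prove this conjecture for all $K$ and $T$ whenever $s\le K^{-\gamma}$, for any fixed $\gamma>0$. No lower bound on $s$ is needed, so the result covers arbitrarily sparse graphs. The main step shows that no adaptive strategy can escape an initial phase of order $(K\log K/s)^2$ queries.

---

A platform that pairs its users learns who is compatible with whom only from the pairs that it proposes. If a pair can be proposed only once, then the platform must discover a whole group of compatible users before it can do well. The challenge is to determine the cost of discovering the first group when there are many groups and each observation carries little information.

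## 1 Introduction

We consider the pair-matching problem of Giraud et al. [6]. Nodes belong to $K$ hidden communities. A queried pair is linked with probability $p$ inside a community and with probability $q<p$ otherwise. The signal strength is $s=(p-q)^2/(p+q)$, and the regret is the expected number of queried pairs that cross communities.

For $K=2$, the optimal regret has order $\min\{T,\sqrt T/s\}$ [6]. Section 5 of [6] conjectures that without computational constraints the general rate is

$$\Psi(T,K,s)=\min\Big\{T,\ \Big(\frac{K\log K}{s}\Big)^2+\frac{K\sqrt T}{s}\Big\}.$$

The term $K\sqrt T/s$ is the cost of recruiting $\sqrt T$ members of a known community. The term $(K\log K/s)^2$ is the cost of observing all pairs among the smallest number of nodes on which clustering is possible.

It is not evident that the latter cost is necessary. Sequential testing removes a factor $\log K$ from the recruitment cost, and one might expect it to do the same for the initial search. We show that it does not, and that the optimal regret is $\Theta(\Psi)$ whenever $s\le K^{-\gamma}$.

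### 1.1 Related work

**Pair matching.** The closest work is [6], which proves the two-community rate. Our algorithm follows their scheme of finding a seed and then screening fresh nodes, and Theorem 4.1 extends their lower bound to $K$ communities. Our main result, Theorem 4.2, needs a different argument.

**Block models.** For a fully observed sparse graph, clustering becomes possible at order $K\log K/s$ nodes [1, 3]. These results do not constrain a learner that chooses its observations. Adaptive sampling for classifying all nodes is studied in [14, 4].

**Planted subgraphs.** Rácz and Schiffer [11] and Huleihel et al. [8] bound the number of adaptive queries needed to detect one planted subgraph when $p$ and $q$ are constants. Huleihel [7] treats general subgraphs with non-adaptive queries. In our problem every node belongs to a community, the learner may target any of them, and $1/s$ may be arbitrarily large compared with $K$.

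**Techniques.** We obtain a spread distribution by maximal conditioning, as in [2]. We bound a partition function through many nearly orthogonal replicas, an idea from spin glass theory [13]. We also use the pinning lemma [9, 12].

### 1.2 Organization of this paper

Section 2 defines the problem. Section 3 gives the algorithm and Section 4 gives the lower bounds. All proofs are in Section 5, and Section 6 concludes.

## 2 Problem formulation

There is an unlimited supply of nodes $v$, with independent labels $\sigma_v$ uniform on $[K]$, where $K\ge2$. A *class* is the set of nodes with a given label. A pair is *good* if its labels agree, and *bad* otherwise.

In each of $T$ steps, a strategy queries a new pair $e$. It observes $X_e\sim\mathrm{Ber}(p)$ if $e$ is good and $X_e\sim\mathrm{Ber}(q)$ if $e$ is bad. The strategy may be randomized and knows $K,p,q,T$. As in [6], we assume $0<q<p\le1/2$ and $p/q\le B$, for a constant $B\ge2$.

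The *regret* $R_T$ is the expected number of bad queries, and $R_T^*$ is its infimum over strategies. The model in [6] has $n$ nodes, exactly balanced classes and strategies that are invariant under relabelling. A strategy touches at most $2T$ nodes, so comparing sampling with and without replacement shows that the two regrets differ by at most $4T^3/n$.

We write $\lambda=\log K$. The letter $C$ denotes constants that may change between occurrences and depend only on $B$ and $\gamma$.

## 3 Algorithm and regret upper bound

Assume $T\ge(K/s)^2$, since otherwise every strategy has regret $O(\Psi)$. Let $k=\lceil C_*\log(s\sqrt T)/s\rceil$, where $C_*$ is a large absolute constant.

To *screen* a fresh node against a set $S$ of $k$ nodes, query it with the members of $S$ in random order. After $n_j=\min\{2^j\lceil C_*/s\rceil,k\}$ queries, for $j=0,1,\dots$, reject the node if its link frequency is below $(p+q)/2$. A node that is never rejected is *recruited*.

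**Algorithm 1** (halts when the budget is spent).

1. Query all pairs among $Kk$ nodes. Let $S_1$ be a $k$-subset with the most links.
2. Screen fresh nodes against $S_1$ until a set $S_2$ of $k$ nodes is recruited.
3. Screen fresh nodes against $S_2$ until a set $S_3$ of $\lceil\sqrt{2T}\rceil+1$ nodes is recruited.
4. Query the pairs inside $S_3$.

**Theorem 3.1.** *For all $K,T,p,q$, we have $R_T^*=O(\Psi(T,K,s))$, with an absolute constant.*

The proof is in Section 5.2.

## 4 Regret lower bounds

We begin with the recruitment term, which holds at every signal strength.

**Theorem 4.1.** *For all $K,T,p,q$, we have $R_T^*=\Omega(\min\{T,K\sqrt T/s\})$, with a constant depending only on $B$.*

The proof is in Section 5.3. The next theorem gives the cost of the initial search.

**Theorem 4.2.** *For every $\gamma\in(0,1]$ and $B$, there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$, $s\le K^{-\gamma}$ and $T_0=\lfloor c(K\lambda/s)^2\rfloor$, then $R^*_{T_0}\ge T_0/2$.*

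**Corollary 4.3.** *If $s\le K^{-\gamma}$, then $R_T^*=\Theta(\Psi(T,K,s))$ for all $K\ge2$ and $T\ge1$. The constants depend only on $\gamma$ and $B$.*

Indeed, $R^*_T$ is non-decreasing in $T$, and repeating a strategy on fresh nodes gives $R^*_{T_0}\le\lceil T_0/T\rceil R_T^*$. Hence $R_T^*\ge\min\{T,T_0\}/4$ for $K\ge K_0$. For $K<K_0$, Theorem 4.1 supplies both terms of $\Psi$.

Theorem 4.2 is proved in Section 5.5. It rests on a proposition about an auxiliary model with few nodes. Set

$$\zeta=\gamma/10^4,\qquad \eta=100\zeta,\qquad \delta=K^{-\eta/4},\qquad \bar T=(K\lambda/s)^2,$$
$$m=\lceil K^{1+\eta}\lambda^2/s\rceil,\qquad x=K^{-10\zeta}/s,\qquad h=\lceil K^{-5\zeta}/s\rceil .$$

Since $s\le K^{-100\eta}$, we have $\log\bar T=o(x)$. All asymptotics are as $K\to\infty$, uniformly in $p$ and $q$. Fix a constant $C_1=C_1(B,\gamma)\ge1$. A distribution on $[K]$ is *flat* if its entries are at most $C_1/K$ and its $\ell_1$ distance from uniform is at most $C_1\delta$.

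**Definition (pool model).** A pool model $Q$ generates a transcript $H$ and hidden labels sequentially.

- At moments determined by the transcript, nodes enter a *pool*. At most $m$ nodes enter, and they are numbered in order of entry.
- An entering node draws its label from a flat *kernel*, which may depend on the past transcript and on earlier labels.
- A transcript entry is of one of two kinds. It may be the $\mathrm{Ber}(p)$ or $\mathrm{Ber}(q)$ answer to a *pool query*, that is, a new pair of pool nodes chosen from the past transcript. There are at most $\bar T$ of these. Any other entry has a conditional law that depends only on the past transcript.

A labelling $\sigma$ of the pool is *tame* for $H$ if every node set $A$ contains at most $\varepsilon_0\lambda|A|/s$ good pool queries. For a partial labelling $\alpha$, we write $|\alpha|$ for the size of its domain and $\sigma\supset\alpha$ if $\sigma$ extends $\alpha$.

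**Proposition 4.4.** *There are constants $\varepsilon_0>0$ and $C_2\ge1$ such that the following holds for large $K$. In every pool model, for all transcript-dependent weights $a_H(\alpha)\ge0$ supported on $|\alpha|\le4h$,*

$$\mathbb E_Q\Big[\mathbf 1\{\sigma\text{ tame}\}\sum_{\alpha\subset\sigma}a_H(\alpha)\Big]\le e^{2x}\,\sup_H\sum_\alpha a_H(\alpha)\,(C_2/K)^{|\alpha|}.$$

Thus, while the labelling is tame, the transcript hardly helps to guess labels. The proof is in Section 5.4.

**Proof sketch of Theorem 4.2.** We move a node into the pool once it has been queried about $K^{1-\eta}/s$ times. Until then, its label is nearly uniform even given all the other labels. The true process is therefore close to a pool model, except that nodes outside the pool leak information about pool nodes that share them as neighbours.

We bound this leak by a Gronwall argument when $p/q$ is close to $1$. Otherwise, we reveal occasional label comparisons and merge nodes that are found to agree. Proposition 4.4 then shows that no class becomes over-represented in the neighbourhoods that govern tameness. So the labelling stays tame, and few queries are good.

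**Gap between upper and lower bounds.** The constants in Theorem 4.2 deteriorate as $\gamma\to0$. When $K\to\infty$ and $s=K^{-o(1)}$, our results therefore determine $R_T^*$ only up to a factor $O(\log^2K)$. Theorems 3.1 and 4.1 match for every $s$ once $T\ge K^2\lambda^4/s^2$.

## 5 Proofs

### 5.1 An auxiliary lemma

Let $y_e=\log(p/q)$ if $X_e=1$ and $y_e=\log\frac{1-p}{1-q}$ otherwise. Let $J=1-q/p$, so that $pJ^2/2\le s\le pJ^2$. Under either law of $X_e$, direct calculation gives

$$|y_e|\le\min\{\log B,BJ\},\qquad |\mathbb Ey_e|\le Cs,\qquad \mathbb Ey_e^2\le Cs,\qquad \mathbb E|y_e|\le Cs/J.\tag{1}$$

**Lemma 5.1.** *Condition on all labels. A vector $Y$ starts at $0$. Before each answer, we decide whether to add $\pm y_e$ to $Y$, with which sign, and to which coordinate. Let $N$ be the number of additions. Then $Y$ is a martingale $M$ plus a drift of $\ell_1$ norm at most $CsN$. For each fixed integer $k\ge1$,*

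$$\mathbb E\max\|M\|_2^{2k}\le C_k\,\mathbb E\big[(sN)^k+J^{2k-2}sN\big],$$

*where the maximum is over time. Moreover, $\mathbb P(\max\|Y\|_\infty\ge1)\le Cs\,\mathbb EN$.*

*Proof.* The drift bound follows from (1). The Burkholder–Rosenthal inequality in Hilbert space [10] states that

$$\mathbb E\max\|M\|_2^{2k}\le C_k\,\mathbb E\Big[\langle M\rangle^k+\sum_t\|M_t-M_{t-1}\|_2^{2k}\Big],$$

where $\langle M\rangle$ is the sum of the conditional variances. With (1), this gives the moment bound. For the last claim, take $k=1$ and apply Markov's inequality to the martingale and to the drift. ∎

### 5.2 Proof of Theorem 3.1

Call a $k$-set *pure* if at least $0.9k$ of its nodes lie in one class. Put $\epsilon=(s^2T)^{-1}$, and let $c'$ denote positive absolute constants.

Some $k$ of the first $Kk$ nodes share a label. In a set that is not pure, at most a fraction $0.9$ of the pairs are good. Compare link densities with the threshold $q+0.95(p-q)$. Bernstein's inequality and a union bound give

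$$\mathbb P(S_1\text{ is not pure})\le 2(eK)^ke^{-c'sk^2}\le\epsilon .$$

Now screen against a pure set $S$ with majority class $b$. A candidate has mean link frequency at least $q+0.9(p-q)$ if it is in class $b$, and at most $q+0.1(p-q)$ otherwise. Chernoff bounds remain valid for sampling without replacement. So the frequency at checkpoint $j$ is on the wrong side of the threshold with probability at most $e^{-c'sn_j}$.

Hence a member of class $b$ is recruited with probability at least $1/2$. Any other candidate uses $O(1/s)$ queries in expectation and is recruited with probability at most $e^{-c'sk}$. Each recruit therefore lies outside class $b$ with probability at most $2Ke^{-c'sk}\le\epsilon$. It costs at most $O(K/s)+2|\{v\in S:\sigma_v\ne b\}|$ bad queries in expectation.

It follows that $S_1$ and $S_2$ are pure with the same majority class, except with probability $11\epsilon$. Steps 1 and 2 cost $O(K^2k^2)$. Step 3 costs $O(\sqrt T(K/s+k\epsilon))=O(K\sqrt T/s)$. Step 4 and the failure events cost $O(T\epsilon)=O(1/s^2)$. Finally,

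$$K^2k^2=O\Big(\frac{K^2}{s^2}\Big(\lambda^2+\log^2\frac{s\sqrt T}K\Big)\Big)=O\Big(\frac{K^2\lambda^2}{s^2}+\frac{K\sqrt T}s\Big).\qquad∎$$

### 5.3 Proof of Theorem 4.1

Let $n=1+\lfloor c_1/s\rfloor$ for a small constant $c_1$. Fix a node $w$ and all the other labels. Let $\mathbb P_b$ be the law given $\sigma_w=b$, and let $N_b$ count the queries between $w$ and class $b$.

Fix $b\ne b'$. Let $N_b',N'_{b'}$ be the two counts stopped when their sum reaches $n$. By Lemma 5.1, the log-likelihood ratio of $\mathbb P_b$ to $\mathbb P_{b'}$ exceeds $1$ before this time with probability at most $Cs\,\mathbb E_b[N_b'+N'_{b'}]$. Changing measure outside this event gives

$$\mathbb E_bN'_b\le e\,\mathbb E_{b'}N_b+\tfrac12\mathbb E_b[N_b'+N'_{b'}].$$

Here we used $Csn\le1/2$, which holds if $n\ge2$. If $n=1$, then $N_b'$ has the same law under both measures, and the inequality again holds.

Since $\min\{N_b,n\}\le N_b'+N'_{b'}$, we obtain $\mathbb E_b\min\{N_b,n\}\le2e\,\mathbb E_{b'}N_b+2\mathbb E_bN_{b'}$. Sum over $b'\neq b$, average over the labels, and sum over $w$. With $g_w$ the number of good queries at $w$,

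$$(K-1)\,\mathbb E\sum_w\min\{g_w,n\}\le15R_T.$$

Suppose $R_T\le T/4$. With probability at least $1/2$, there are at least $T/2$ good queries. Either $T/4$ of them touch nodes with $g_w<n$, or at least $\sqrt{T/2}$ nodes have $g_w\ge n$. On this event the sum is at least $\min\{T/4,n\sqrt{T/2}\}$, which proves the theorem. ∎

### 5.4 Proof of Proposition 4.4

**Notation.** Pad the pool to $m$ nodes with uniform labels. Let $\bar q=q+(p-q)/K$. Let $\mathbb E_0$ refer to the law of the transcript when every pool answer is $\mathrm{Ber}(\bar q)$. Put

$$\xi_e=\frac{(p-q)(X_e-\bar q)}{\bar q(1-\bar q)},\qquad \ell_e(\sigma)=1+\big(\mathbf 1\{e\text{ good}\}-1/K\big)\xi_e .$$

Then $\ell_e\le B$ is the likelihood ratio of the answer, $\mathbb E_0\xi=0$, $\mathbb E_0\xi^2\le Cs$ and $|\xi|\le B$. For $\pi\in[0,1]$ and an integer $r\ge1$, Taylor's formula gives

$$\log\mathbb E_0\big(1+(\pi-1/K)\xi\big)^r\le Csr^2(\pi-1/K)^2B^r.\tag{2}$$

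The factor $B^r$ can be omitted when $r|\pi-1/K|\le1$.

For $\alpha$ with domain $A$, let $L_\alpha$ be the product of $\ell_e(\alpha)$ over the pool queries inside $A$. Let $\nu_H(\sigma)$ be the product of the kernel probabilities of the labels in $\sigma$. For a set $G$ of labellings, define

$$Z(G)=\sum_{\sigma\in G\text{ tame}}\nu_H(\sigma)L_\sigma .$$

We identify $\alpha$ with its set of extensions. The left side of the proposition is then $\mathbb E_0\sum_\alpha a_H(\alpha)Z(\alpha)$.

The *Gibbs law* $\mu$ of $G$ is proportional to the summands of $Z(G)$. When $G$ consists of extensions of $\alpha$, put

$$\pi_e=\mu(e\text{ good}),\qquad V(\mu)=\sum_{e\not\subset A}(\pi_e-1/K)^2,$$

where the sum is over pool queries.

**Test matrices.** Let $\kappa=K^{\zeta-1}$, $\theta=K^{\eta-1}$, $\varrho=\lceil K^{8\eta}\rceil$ and $a=2\sqrt{\bar Tm\theta}$. Take an $a/\sqrt\varrho$-net, in Frobenius norm, of the $m\times K$ matrices of rank at most $\varrho$ and Frobenius norm at most $a$. By the volumetric bound [5, Lemma 3.1], it can be chosen with size at most $e^{C\varrho m\lambda}$.

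Consider all vectors $(d_w)$ whose entries are multiples of $\bar T/m$ in $[0,2m]$ and sum to at most $3\bar T$. There are at most $K^m$ of them. For each such vector and each matrix in the net, clip row $w$ to $[-8\kappa d_w,8\kappa d_w]$. The resulting deterministic family $\mathcal F$ contains $0$ and satisfies $\log|\mathcal F|\le K^{1+10\eta}/s$.

For $\Phi\in\mathcal F$ with row means $\bar\Phi_w$, define

$$g_\Phi(\sigma)=\sum_w(\Phi_{w\sigma_w}-\bar\Phi_w),\qquad \psi_\Phi=(C_1+4)\,\delta\sum_w\|\Phi_w\|_\infty\le C\delta\kappa\bar T .$$

Let $\chi=K^{-\eta}/(16\kappa m)$, so that $\chi\|\Phi_w\|_\infty\le\delta$. Under any flat kernel, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$\mathbb E\,e^{\chi(\Phi_{w\sigma_w}-\bar\Phi_w)}\le e^{(C_1+4)\delta\chi\|\Phi_w\|_\infty}.\tag{3}$$

**Lemma 5.2.** *For each $\alpha$, each $\Phi\in\mathcal F$ and each integer $r\ge1$, there is a function $X=X^r_{\alpha,\Phi}(H)\ge0$ with $\mathbb E_0X\le1$ and the following property. Let $G$ be any set of extensions of $\alpha$ with $Z(G)>0$ whose Gibbs law satisfies $r|\pi_e-1/K|\le1$ for all $e\not\subset A$. Then*

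$$\log Z(G)+\chi(\mathbb E_\mu g_\Phi-\psi_\Phi)\le-(\lambda-C)|\alpha|+\log L_\alpha+\frac{\log X}r+Csr\,V(\mu).$$

*Proof.* Let $\nu_H^\alpha$ be the law that forces the labels $\alpha$ on $A$ and draws the other labels from their kernels. Draw $\sigma^1,\dots,\sigma^r$ independently from it. Let $\Gamma_e$ be the mean of $\prod_i\ell_e(\sigma^i)$ over a fresh $\mathrm{Ber}(\bar q)$ answer. Define $X$ as the expectation, over these replicas, of

$$\prod_{i=1}^re^{\chi(g_\Phi(\sigma^i)-\psi_\Phi)-|\alpha|}\ \prod_{e\not\subset A}\frac{\prod_i\ell_e(\sigma^i)}{\Gamma_e}.$$

Generate the transcript and the replicas together, in time order. Each query factor has conditional mean one, and each unforced label is covered by (3). Each forced label contributes at most $e^{2\delta}\le e$. Hence $\mathbb E_0X\le1$.

For tame $\sigma\in G$, flatness gives $\nu_H^\alpha(\sigma)L_\sigma\ge(K/C_1)^{|\alpha|}Z(G)\mu(\sigma)$. Restrict the replicas to these labellings and apply Jensen's inequality under $\mu^{\otimes r}$:

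$$\log X\ge r\Big[\log\frac{(K/C_1)^{|\alpha|}Z(G)}{L_\alpha}+\chi(\mathbb E_\mu g_\Phi-\psi_\Phi)-|\alpha|\Big]-\sum_{e\not\subset A}\log\mathbb E_{\mu^{\otimes r}}\Gamma_e .$$

Finally, $\mathbb E_{\mu^{\otimes r}}\Gamma_e$ is the mean of $(1+(\pi_e-1/K)\xi)^r$ over a fresh $\xi$, so (2) applies. ∎

**Union bound.** Let $\mathrm{gd}(\alpha)$ count the pool queries inside $A$ that are good under $\alpha$. At most $|\alpha|m$ pool queries lie inside $A$. By (2), the variable

$$X'_{\alpha,k}=L_\alpha^k\exp\big(-Csk^2B^k(\mathrm{gd}(\alpha)+|\alpha|m/K^2)\big)$$

has $\mathbb E_0X'_{\alpha,k}\le1$. Put $r_0=\lceil\lambda\rceil$, $r_1=\lfloor\sqrt K\rfloor$, $k_1=\lceil30/\zeta\rceil$, $k_2=\lfloor\zeta\lambda/\log B\rfloor$ and

$$W=1+\sum_\alpha K^{-5|\alpha|}\Big(X^{r_0}_{\alpha,0}+\frac1{|\mathcal F|}\sum_{\Phi\in\mathcal F}X^{r_1}_{\alpha,\Phi}+X'_{\alpha,k_1}+X'_{\alpha,k_2}\Big),\qquad\omega=\log W.$$

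Then $\mathbb E_0W\le1+4e^{m/K^4}\le e^x$. It therefore suffices to prove, for every fixed $H$, that

$$\log Z(\alpha)\le-(\lambda-C)|\alpha|+x+\omega\qquad\text{whenever }|\alpha|\le4h.\tag{4}$$

We have $X'_{\alpha,k}\le K^{5|\alpha|}W$ for $k=k_1$ and for $k=k_2$. For a small enough constant $\varepsilon_0$, these two bounds give, respectively,

$$\log L_\alpha\le\zeta\lambda|\alpha|/3+\omega/4\qquad\text{if $\alpha$ has a tame extension},\tag{5}$$
$$\log L_\alpha\le C|\alpha|+\omega/4\qquad\text{if }|\alpha|\le K^{-2\zeta}/s.\tag{6}$$

**Maximal extensions.** Suppose $Z(G\cap\alpha)>0$. Choose $\alpha'\supset\alpha$, with domain $A'$, to maximize $Z(G\cap\alpha')\kappa^{-|\alpha'|}$. Then

$$\log Z(G\cap\alpha)\le\log Z(G\cap\alpha')+(1-\zeta)\lambda(|\alpha'|-|\alpha|).\tag{7}$$

The Gibbs law $\mu$ of $G\cap\alpha'$ is *spread*: $\mu(\beta)\le\kappa^{|\beta|}$ for every partial labelling $\beta$ of nodes outside $A'$. In particular,

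$$\pi_e\le K^{2\zeta-1}\ \text{ for }e\not\subset A',\qquad sV(\mu)\le\lambda^2K^{4\zeta}/s.\tag{8}$$

The next two lemmas improve this bound on $V(\mu)$. Put $z=K^{1-9\eta}/s$.

**Lemma 5.3.** *Suppose $\omega\le K^{6\zeta}/s$. For every $\Phi\in\mathcal F$, the set $G=\{\chi(g_\Phi-\psi_\Phi)\ge z\}$ has $Z(G)\le e^{-z/2}$.*

*Proof.* Assume $Z(G)>0$ and take a maximal extension $\alpha'$ of the empty labelling. Apply Lemma 5.2 to $G\cap\alpha'$ with $r=r_1$, and use (5), (7) and (8). The total coefficient of $|\alpha'|$ is negative, so

$$\log Z(G)\le-z+\omega+\frac{\log|\mathcal F|}{r_1}+\frac{Cr_1\lambda^2K^{4\zeta}}s\le-\frac z2.\qquad∎$$

**Lemma 5.4.** *Suppose $\omega\le K^{6\zeta}/s$, $|\alpha'|\le K^{7\zeta}/s$ and $Z(\alpha')\ge K^{-|\alpha'|}$. If the Gibbs law $\mu$ of $\alpha'$ is spread, then $sV(\mu)\le C\lambda^2K^{-22\zeta}/s$.*

*Proof.* Call a quantity *negligible* if it is at most $CK^{-24\zeta}\bar T/K$. By (8), it is enough to show that $\sum_{e\not\subset A'}|\pi_e-1/K|$ is negligible.

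At most $m|\alpha'|\le K^{-1/2}\bar T$ queries touch $A'$, so their contribution is negligible. Let $F$ be the graph of the remaining pool queries. In what follows, nodes lie outside $A'$, matrix rows indexed by $A'$ are zero, and expectations are under $\mu$.

*Balanced neighbourhoods.* Let $d_w$ be the smallest multiple of $\bar T/m$ that exceeds the $F$-degree of $w$. Then $\sum_wd_w\le3\bar T$, $d_w\le2m$ and $\kappa d_w\ge s^{-1/2}$. Let $n_w(b)$ count the $F$-neighbours of $w$ with label $b$. Since $\mu$ is spread, $\mu(n_w(b)\ge j)\le(e\kappa d_w/j)^j$. The event

$$\mathcal B=\{n_w(b)\le6\kappa d_w\text{ for all }w,b\}$$

thus fails with probability at most $mK2^{-s^{-1/2}}\le\bar T^{-2}$.

*Pinning.* Let $n=\lceil K^{1-10\eta}/s\rceil$ and draw nodes $u_1,\dots,u_n$ independently and uniformly. For each $w$, the chain rule gives $\sum_iI(\sigma_w;\sigma_{u_i}\mid\sigma_{u_1},\dots,\sigma_{u_{i-1}})\le\lambda$. By averaging, there is a set $U$ with $|U|\le n$ for which $I_{uw}=I(\sigma_u;\sigma_w\mid\sigma_U)$ satisfies

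$$\sum_{u,w}I_{uw}\le m^2\lambda/n\le K^{-80\eta}\,\bar T/K.\tag{9}$$

*Truncation.* Let $P_w(b)=\mu(\sigma_w=b\mid\sigma_U)$ and $P'_w(b)=P_w(b)\mathbf 1\{P_w(b)\le\theta\}$. Call $w$ *high* if $P_w(\sigma_w)>\theta$.

For each value of $\sigma_U$, at most $1/\theta$ labels make $w$ high. Sum over the at most $K^n$ values, expand the product over $w$, and use that $\mu$ is spread. This gives

$$\mathbb E\exp\Big(\sum_{w\text{ high}}\frac{d_w}{2m}\Big)\le K^n\prod_w\Big(1+\frac{d_w\kappa}{m\theta}\Big).$$

By Jensen's inequality,

$$\mathbb E\sum_{w\text{ high}}d_w\le2mn\lambda+6\bar T\kappa/\theta\le K^{-\eta/2}\bar T.\tag{10}$$

Let $\pi'_{uw}=\mu(\sigma_u=\sigma_w,\text{ neither is high})$. By (10) and the bound on $\mu(\mathcal B^c)$, the sum $\sum_F(\pi-\pi')$ is negligible.

Let $\pi''_{uw}=\mathbb E\langle P_u',P_w'\rangle\le\theta$. This is the probability of the same event when $\sigma_u$ and $\sigma_w$ are made independent given $\sigma_U$. Relative entropy dominates squared Hellinger distance, so $(\sqrt{\pi'_{uw}}-\sqrt{\pi''_{uw}})^2\le I_{uw}$. Hence $|\pi'_{uw}-\pi''_{uw}|\le I_{uw}+2\sqrt{\theta I_{uw}}$. The sum of these terms over $F$ is negligible, by (9) and the Cauchy–Schwarz inequality.

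With $M_{wb}=P'_w(b)-1/K$, we have

$$\pi''_{uw}-1/K=\mathbb E\langle M_u,M_w\rangle-\big(\mu(u\text{ high})+\mu(w\text{ high})\big)/K.$$

The subtracted terms have a negligible sum, by (10). Let $S$ be the symmetric matrix with entries $\operatorname{sign}(\pi_{uw}-1/K)$ on $F$ and zero elsewhere. It remains to show that $\mathbb E\langle SM,M\rangle$ is negligible.

*Low-rank approximation.* The values of $\sigma_U$ with $\mu(\mathcal B^c\mid\sigma_U)>\kappa$ have total probability at most $\bar T^{-2}/\kappa$ and contribute negligibly. For these values set $\Phi=0$. For every other value,

$$|(SM)_{wb}|\le\mathbb E[n_w(b)\mid\sigma_U]+d_w/K\le8\kappa d_w .$$

We have $\|S\|_F^2\le2\bar T$ and $\|M\|_F^2\le2m\theta$. The best rank-$\varrho$ approximation $\hat M$ of $M$ has $\|M-\hat M\|_{op}\le\|M\|_F/\sqrt\varrho$. Therefore $\|S\hat M\|_F\le a$ and $\|SM-S\hat M\|_F\le a/\sqrt\varrho$.

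Round $S\hat M$ to the net and clip it using $(d_w)$. Clipping cannot increase the distance to $SM$. We obtain $\Phi\in\mathcal F$, depending on $\sigma_U$, with

$$|\langle SM-\Phi,M\rangle|\le2a\varrho^{-1/2}\sqrt{2m\theta}\le K^{-\eta}\,\bar T/K.$$

Next, $\mathbb E[g_\Phi\mid\sigma_U]=\langle\Phi,M\rangle+\langle\Phi,P-P'\rangle$, and $\mathbb E|\langle\Phi,P-P'\rangle|$ is negligible by (10). Lemma 5.3 and a union bound over the values of $\sigma_U$ give

$$\mu\big(\chi(g_\Phi-\psi_\Phi)\ge z\big)\le K^{n+|\alpha'|}e^{-z/2}\le e^{-z/4}.$$

Since $\chi|g_\Phi|\le m$, it follows that $\mathbb Eg_\Phi\le C\delta\kappa\bar T+2z/\chi$. The first term equals $CK^{-24\zeta}\bar T/K$, and the second is at most $K^{-6\eta}\bar T/K$. Both are negligible. ∎

**Proof of (4).** We may assume $Z(\alpha)\ge K^{-|\alpha|}$. Take a maximal extension $\alpha'$, with $G$ the set of all labellings, and let $i=|\alpha'|-|\alpha|$. By (7), $Z(\alpha')\ge K^{-|\alpha'|}$. Lemma 5.2 with $r=r_0$ and $\Phi=0$, together with (7), gives

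$$\log Z(\alpha)\le(1-\zeta)\lambda i-(\lambda-C)|\alpha'|+\log L_{\alpha'}+\omega/4+v,\tag{11}$$

where $v=Csr_0V(\mu)\le K^{5\zeta}/s$ by (8). Inserting (5),

$$0\le\log Z(\alpha)+\lambda|\alpha|\le\frac{\zeta\lambda}2(|\alpha|-i)+\frac\omega2+v.\tag{12}$$

If $\omega>K^{6\zeta}/s$, the right side is at most $\omega$, and (4) holds.

Otherwise, (12) gives $|\alpha'|\le K^{7\zeta}/s$, and Lemma 5.4 gives $v\le x$. If $\omega\ge\lambda|\alpha|$, then (12) again yields (4). If $\omega<\lambda|\alpha|$, then (12) gives $|\alpha'|\le Ch$. In that case, substituting (6) into (11) proves (4), because $\zeta\lambda\ge C$ for large $K$. ∎

### 5.5 Proof of Theorem 4.2

It suffices to consider a deterministic strategy. Write $T=T_0$ and set

$$d=\lceil K^{1-\eta}/s\rceil,\qquad D=\lceil\sqrt{2T}\rceil,\qquad \ell=\varepsilon_0\lambda/(3s),\qquad N_0=\lceil K^{1-\eta/2}/s\rceil .$$

We choose $c\le1/4$ small after all the constants $C$ are fixed, and we choose $K_0$ last.

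#### Step 1: the pool

All nodes start outside the pool. A query is a *pool query* if both endpoints are in the pool, and an *outer query* otherwise. The *list* of $w$ consists of the nodes queried with $w$ while $w$ is outside. A node enters the pool when its list reaches length $d$. For each outer query, we designate one outside endpoint as $w$ and call the other endpoint $u$.

For the analysis we also maintain *clusters*, which start as singletons. If $J\le K^{-10\zeta}$, they never change. If $J>K^{-10\zeta}$, we do the following after each outer query, until $N_0$ comparisons have been made.

1. Select at most one earlier member $u'$ of the list of $w$, each with probability $s|y_{u'w}|/K^2$. These probabilities sum to less than one.
2. If $u'$ is not in the cluster of $u$, make a *comparison*. That is, put $u$ and $u'$ in the pool, record whether $\sigma_u=\sigma_{u'}$, and merge their clusters if so.

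The transcript $H$ contains the answers, selections and comparisons. It determines the entry times. The pool has at most $2T/d+2N_0\le m$ nodes. Let $\mathcal G_t$ be generated by the transcript and the pool labels up to step $t$.

An *overflow* occurs when some class has

- at least $h$ pool members in one list, or
- at least $\ell$ members among the first $D$ pool-query partners of one node, or
- at least $\ell$ members among the nodes with at least $D$ pool queries. There are at most $D$ such nodes.

An *alarm* is an overflow, the $h$-th merge, or the $N_0$-th comparison. Let $\tau$ be the step of the first alarm, or $T$ if there is none. It is a stopping time for $(\mathcal G_t)$.

Every pool query is among the first $D$ at one of its endpoints, or it joins two nodes that have at least $D$ pool queries. So up to time $\tau$, every set $A$ contains at most $3\ell|A|$ good pool queries. In other words, **the labelling is tame up to and including time $\tau$**.

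#### Step 2: almost all nodes are regular

Let $Y_w(b)$ be the sum of $y_{vw}$ over the members $v$ of the list of $w$ with $\sigma_v=b$. Comparisons involve only pool nodes. Hence, up to the moment when $w$ enters the pool, Bayes' rule gives

$$p_w(b):=\mathbb P(\sigma_w=b\mid H,\text{ all other labels})=e^{Y_w(b)}\Big/\sum_{b'}e^{Y_w(b')}.$$

Let $k=\lceil6/\zeta\rceil$ and $C_0=(k+1)(1+\log B)$. Call $w$ *regular* at a given time if $\|Y_w\|_\infty\le C_0$ and $\|Y_w\|_1\le\delta K$. A regular node satisfies

$$p_w(b)\le C/K,\qquad |Kp_w(b)-e^{Y_w(b)}|\le C\delta,\qquad\sum_b|p_w(b)-1/K|\le C\delta.\tag{13}$$

**Lemma 5.5.** *Let $\Xi$ be the minimum of $m$ and the number of nodes that are irregular at some time up to $\tau$. Then $\mathbb E\,\Xi\le K^{-17}/s$.*

*Proof.* Call $w$ *exceptional* if one of the following ever happens.

1. $\|Y_w\|_1>\delta K$.
2. $|Y_w(b)|>C_0$ while the list of $w$ has at most $5h$ members of class $b$.
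3. The list contains $2h$ nodes of one class that were outside and regular just before being appended.

We bound the expected number of nodes of each kind. The lists have total length at most $2T$.

For the first kind, the drift of $Y_w$ has $\ell_1$ norm at most $Csd\le\delta K/2$. So the martingale part must reach $\|M\|_2^2\ge\delta^2K/4$. By Lemma 5.1, the expected count is at most $CsT\,K^{-\eta k/2}$.

For the second kind, $Y_w(b)$ must make $k+1$ successive displacements of size at least one. By Lemma 5.1, the expected number of pairs $(w,b)$ that make a first displacement is at most $CsT$. Each further displacement has conditional probability at most $Csh$. The expected count is at most $CsT(Csh)^k$.

For the third kind, at most $2T/h$ lists reach length $h$. Consider the $j$-th list to do so, and a class $b$. Let $v_1,v_2,\dots$ be its subsequent members. Let $E_i(t)$ be the event that $v_i$ exists, has label $b$, and is outside with $\|Y_{v_i}\|_\infty\le t$ just before it is appended.

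Take $i_1<\dots<i_r$. Condition on the transcript just before $v_{i_r}$ is appended and on all labels except its own. Changing that one label changes each coordinate of any $Y_v$ by at most $\log B$. Hence

$$\mathbb P\Big(\bigcap_{l\le r}E_{i_l}(t)\Big)\le\frac{e^{2t}}K\,\mathbb P\Big(\bigcap_{l<r}E_{i_l}(t+\log B)\Big).$$

So any $k$ of the events $E_i(C_0)$ occur together with probability at most $CK^{-k}$. By the $k$-th factorial moment, $h$ of them occur with probability at most $C(d/(Kh))^k$. The expected count is at most $C(TK/h)(d/(Kh))^k$.

The three bounds sum to at most $K^{-20}/s$.

Suppose there are at most $h$ exceptional nodes. We claim that every node that is irregular up to $\tau$ is exceptional. Consider a first counterexample. In its list, each class has at most $h$ members that were appended while in the pool. It has fewer than $2h$ appended while outside and regular, and at most $h$ appended while outside and irregular. The node is therefore exceptional of the first or second kind, a contradiction.

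By Markov's inequality, $\mathbb E\,\Xi\le(1+m/h)K^{-20}/s\le K^{-17}/s$. ∎

Since $dm\ge T$, at most $d\,\Xi$ queries up to $\tau$ have an irregular outside endpoint.

#### Step 3: comparison with a pool model

Define a pool model $Q$ with the same rules for queries, selections and entries, and with the following laws.

- An entering node uses the true conditional law of its label given the transcript and the earlier pool labels, if that law is defined and flat. Otherwise it uses the uniform law.
- An outer query has answer $\mathrm{Ber}(q+(p-q)\tilde\pi)$. Here $\tilde Y$ is the sum of $y_{u'w}$ over the list members $u'$ in the cluster of $u$, and $\log(K\tilde\pi)$ is $\tilde Y$ clipped to $[-C_0,C_0]$.
- A comparison reports equality with probability $\rho=K^{-1+\eta/4}$, whatever the labels.

Let $\Delta_t$ be the relative entropy of the true law with respect to $Q$ on $\mathcal G_{t\wedge\tau}$. We bound it by the chain rule. Pool answers and selections contribute nothing.

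The true kernel at an entry is a conditional expectation of $p_w$. By (13), for a suitable $C_1$, it is flat whenever the conditional probability that $w$ is irregular is at most $1/K$. So the expected number of non-flat kernels is at most $K\,\mathbb E\,\Xi$. Each contributes at most $\lambda$.

By convexity, an outer answer contributes at most the expectation of $Cs(p_w(\sigma_u)-\tilde\pi)^2$. Using (13) and Lemma 5.5, we obtain

$$\Delta_t\le x+\frac{Cs}{K^2}\,\mathbb E\sum_{\substack{\text{outer queries}\\ \text{up to }t\wedge\tau}}\min\big\{1,(Y_w(\sigma_u)-\tilde Y)^2\big\}+\log(1/\rho)\,\mathbb EN_{\rm mg}.\tag{14}$$

Here $Y_w$ and $\tilde Y$ are evaluated just before the query, and $N_{\rm mg}$ counts the merges up to $\tau$. The term $x$ absorbs four contributions:

- $\lambda K\,\mathbb E\,\Xi$ from non-flat kernels;
- $Csd\,\mathbb E\,\Xi$ from irregular endpoints;
- $Cs\delta^2T/K^2$ from the error in (13);
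- $2\rho N_0$ from negative comparisons.

We now show, in two cases, that

$$\Delta_T\le K^{-8\zeta}/s.\tag{15}$$

Both cases use the variational inequality $\mathbb Ef\le\Delta_t+\log\mathbb E_Qe^f$, which holds for $\mathcal G_{t\wedge\tau}$-measurable $f$.

#### Step 4: the case $J\le K^{-10\zeta}$

Here $\tilde Y=0$ and $N_{\rm mg}=0$. Let $n_{wb}$ be the number of members of class $b$ in the list of $w$ at time $t\wedge\tau$. Let $M^*_{wb}$ be the largest absolute value, up to that time, of the martingale part of $Y_w(b)$.

The terms of (14) that belong to $(w,b)$ sum to at most

$$2n_{wb}(M^*_{wb})^2+Csn_{wb}^2\le Csn_{wb}^2+(M^*_{wb})^4/s .$$

By Lemma 5.1, the expected sum in (14) is therefore at most $Cs\,\mathbb E\sum_{w,b}n_{wb}^2+CJ^2T$.

Up to an additive $2T$, the sum $\sum n_{wb}^2$ is twice the number of times that an appended node has the same label as an earlier member of the same list. Consider first the occasions on which one of these two nodes is outside. Those with a regular outside node contribute at most $CTd/K$ in expectation, by (13). The others contribute at most $(2d^2+2T)\Xi\le3T\,\Xi$.

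Let $\bar n_t$ be the largest number of pool members of one class in one list at time $t$. The occasions on which both nodes are in the pool contribute at most $2\bar n_t$ at step $t+1$. Substituting these bounds into (14),

$$\Delta_t\le2x+\frac{Cs^2}{K^2}\sum_{t'<t}\mathbb E[\bar n_{t'}\mathbf 1\{t'<\tau\}].\tag{16}$$

Apply Proposition 4.4 to the first $t$ steps. Give weight one to each constant labelling of $j$ pool members of a list. For $x/\lambda\le j\le h$, this yields

$$Q(\bar n_t\ge j,\ t<\tau)\le2TKe^{2x}\Big(\frac{eC_2d}{Kj}\Big)^j\le e^{3x}K^{-3\eta j/4}.$$

Hence $f=(\eta\lambda/2)\,\bar n_t\mathbf 1\{t<\tau\}$ satisfies $\mathbb E_Qe^f\le e^{4x}$, and so

$$\mathbb E[\bar n_t\mathbf 1\{t<\tau\}]\le\frac{2(\Delta_t+4x)}{\eta\lambda}.$$

Insert this into (16) and apply the discrete Gronwall inequality:

$$\Delta_T\le6x\exp\Big(\frac{Cs^2T}{K^2\lambda}\Big)\le6xK^{Cc}.$$

This proves (15) when $Cc\le\zeta$.

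#### Step 5: the case $J>K^{-10\zeta}$

Under the true law, each cluster lies inside a class. So $Y_w(\sigma_u)-\tilde Y$ is the sum of $y_{u'w}$ over the list members in the class of $u$ but outside its cluster. Selecting any of these members causes a merge.

Given the labels and the past, the probability of a merge at this step is thus at least $(s/K^2)|Y_w(\sigma_u)-\tilde Y|$. Since $\min\{1,t^2\}\le|t|$, inequality (14) gives

$$\Delta_T\le x+\big(C+(1-\eta/4)\lambda\big)\,\mathbb EN_{\rm mg}.\tag{17}$$

Suppose that after $j\le h$ merges the non-singleton clusters cover $n'\le2j$ nodes. Exactly $K^{n'-j}$ labellings of these nodes are constant on each cluster. Give each of them the weight $(K/C_2^2)^j$. The sum on the right side of Proposition 4.4 is then at most one. Summing over the possible values of $\tau$,

$$\mathbb E_Q\big[(K/C_2^2)^{N_{\rm mg}}\,\mathbf 1\{\text{each cluster at time $\tau$ lies in a class}\}\big]\le Te^{2x}\le e^{3x}.$$

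The indicator equals one under the true law. The variational inequality therefore gives

$$(\lambda-2\log C_2)\,\mathbb EN_{\rm mg}\le\Delta_T+3x .$$

Together with (17), this yields $\mathbb EN_{\rm mg}\le Cx/\lambda$ and $\Delta_T\le Cx$, which proves (15).

In particular, the $h$-th merge triggers the first alarm with probability $o(1)$. By (1), the expected number of comparisons is at most

$$\frac s{K^2}\cdot2dT\cdot\frac{Cs}J\le\frac{C\lambda^2K^{1-90\zeta}}s=o(N_0).$$

So the $N_0$-th comparison also occurs with probability $o(1)$.

#### Step 6: conclusion

At each time, at most $3T$ sets of pool nodes can overflow, and the transcript determines them. Each has either size at most $d$ and threshold $\ell'=h$, or size at most $D$ and threshold $\ell'=\lceil\ell\rceil\ge h$.

For such a set $A$, give the weight $\binom{\ell'}h^{-1}$ to every constant labelling of $h$ of its nodes. If $A$ overflows, then $\sigma$ collects total weight at least one. The contribution of $A$ to the sum on the right side of Proposition 4.4 is at most

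$$K\binom{|A|}h\binom{\ell'}h^{-1}\Big(\frac{C_2}K\Big)^h\le K\Big(\frac{eC_2|A|}{K\ell'}\Big)^h\le Ke^{-h}.$$

The last inequality holds because $d/(Kh)\to0$ and $D/(K\ell)\le6\sqrt c/\varepsilon_0$, where $c$ is small. Summing over sets and times,

$$Q(\text{overflow at time }\tau)\le3T^2Ke^{2x-h}\le e^{-h/2}.$$

By data processing and (15), the true probability of this event is at most $2(\Delta_T+\log2)/h=o(1)$. Hence an alarm occurs with probability $o(1)$.

If there is no alarm, tameness leaves at most $\varepsilon_0\lambda m/s=o(T)$ good pool queries. By (13) and Lemma 5.5, the expected number of good outer queries up to $\tau$ is at most $CT/K+d\,\mathbb E\,\Xi=o(T)$. The expected number of good queries is therefore $o(T)$, and $R_T\ge T/2$ for $K\ge K_0$. ∎

## 6 Conclusions

We determined the optimal regret of pair matching with $K$ communities, up to constants, whenever $s\le K^{-\gamma}$. This confirms the information-theoretic conjecture of [6] in that regime. Adaptive queries save a factor $\log K$ when recruiting members of a known community, but only a constant factor when searching for the first one.

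This paper does not establish the initial-search lower bound for $s=K^{-o(1)}$, and it does not address the polynomial-time rate conjectured in [6]. It would also be interesting to find the rate for $K$ communities when each node may be queried only a limited number of times.

## Bibliography

[1] E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Communications on Pure and Applied Mathematics*, 2018.

[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[3] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[4] S. Basu, M. Mukherjee, L. Oettershagen and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[5] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 2011.

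[6] C. Giraud, Y. Issartel, L. Lehéricy and M. Lerasle. Pair-matching: link prediction with adaptive queries. arXiv:1905.07342.

[7] W. Huleihel. Fundamental limits of query-based subgraph detection. arXiv:2607.17118.

[8] W. Huleihel, A. Mazumdar and S. Pal. Random subgraph detection using queries. arXiv:2110.00744.

[9] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[10] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[11] M. Z. Rácz and B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[13] E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

[14] S.-Y. Yun and A. Proutière. Community detection via random and adaptive sampling. *COLT*, 2014.
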